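# Exact multiplier rules for mathematical programs with second-order cone complementarity constraints: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible point of a mathematical program with second-order cone complementarity constraints (SOCMPCC) is B-stationary if the linearized problem has no descent direction. We ask when this property is equivalent to a finite conic system that is linear in the objective gradient and in the multipliers. Such an exact multiplier rule is known for polyhedral cones, and for arbitrary second-order cones under nondegeneracy. We measure the failure of nondegeneracy by an integer, the defect. When the defect is at most one, we construct an exact semidefinite rule of polynomial size, for any number of cones of any dimensions. When the defect is two, an exact semidefinite rule need not exist, whatever its size. The counterexample has one five-dimensional cone, one linear equation and one linear inequality, and it has no nonzero abnormal multiplier. Its proof uses a new obstruction, which also excludes multipliers in duals of hyperbolicity cones. For complementarity over a symmetric cone with homogeneous linear side constraints, an exact semidefinite rule at the origin always exists if the dimension exceeds the rank by at most one. It can fail to exist if the difference is at least three. The difference two is left open.

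**Key words.** second-order cone complementarity constraints, B-stationary conditions, multiplier rules, constraint qualifications, spectrahedral shadows, nice cones

## 1. Introduction

The subject of this paper is the problem

$$
\text{(SOCMPCC)}\qquad
\begin{aligned}
\min\ & f(z)\\
\text{s.t. }& g(z)\le 0,\quad h(z)=0,\\
&\mathcal K^{m_i}\ni G_i(z)\perp H_i(z)\in\mathcal K^{m_i},\quad i=1,\dots,J.
\end{aligned}
$$

All data are continuously differentiable on $\mathbb R^n$, and $\mathcal K^m=\{x\in\mathbb R^m\mid x_1\ge\|(x_2,\dots,x_m)\|\}$. The case $m_1=\dots=m_J=1$ is the mathematical program with complementarity constraints (MPCC). Cones of higher dimension occur in robust bilevel programming and in inverse conic optimization.

Ye and Zhou [24] derived explicit Karush–Kuhn–Tucker (K), strong (S), Mordukhovich (M) and Clarke (C) stationary conditions for SOCMPCC. They showed that K $\Rightarrow$ S $\Rightarrow$ M $\Rightarrow$ C, and that no implication can be reversed. None of these conditions is equivalent in general to B-stationarity, the absence of a descent direction in the linearized problem. S-stationarity can fail at a minimizer. M- and C-stationarity can hold although a descent direction exists.

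For MPCC this gap can be closed. The linearized feasible set has finitely many polyhedral branches, and a point is B-stationary exactly when each branch has Lagrange multipliers [13, 20]. Thus one finite linear system decides first-order optimality, however degenerate the constraints are.

A cone of dimension at least three has a continuum of branches. Zhang, Zhang and Wu [26] proved that B- and S-stationarity agree under the linear independence constraint qualification SOCMPCC-LICQ; see also [23]. Without such an assumption, the general results of [2, 8] give necessary conditions for B-stationarity that need not be sufficient. This leaves the question of whether a finite, exact multiplier rule exists at all.

The answer depends on the *defect* $\delta$, the dimension of the space of homogeneous multipliers (Definition 3.2). SOCMPCC-LICQ implies $\delta=0$. The main results are the following.

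- If $\delta\le1$, B-stationarity is equivalent to an explicit semidefinite system of polynomial size. The same holds for every $\delta$ if no inequality is active and at most one cone violates strict complementarity (Theorem 4.4).
- Both statements are sharp. At the origin of the system
$$
\mathcal K^5\ni x\perp y\in\mathcal K^5,\qquad x_3=y_1+y_2+y_3,\qquad x_1-x_2+2y_2\le0, \tag{1}
$$
which has $\delta=2$, there is no exact semidefinite multiplier rule of any size. There is none over the dual of a hyperbolicity cone either (Theorem 6.1).
- The same failure occurs for $3\times3$ semidefinite complementarity, and for every symmetric cone whose dimension exceeds its rank by at least three. It does not occur when the difference is at most one (Theorem 7.2).

The negative results belong to the theory of spectrahedral shadows, the projections of sets defined by linear matrix inequalities. Scheiderer [22] found the first convex semialgebraic sets that are not spectrahedral shadows. Further examples are due to Fawzi [7] and to Bodirsky, Kummer and Thom [3]. From this literature we take the factorization of a lift [10] and the use of its analyticity at a generic point [7, 22]. Fractional powers also play a role in [3]. Singular points obstruct particular relaxations in [9], and the relation between nice cones and tangent cones of faces is studied in [19].

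The arguments of [3, 7, 22] rest on sums of squares and are tied to the semidefinite cone. Ours continues an identity analytically along a curve that leaves the feasible region and then touches it from outside. It therefore applies to a larger class of cones. This matters in view of the preprint [15], according to which hyperbolicity cones need not be spectrahedral shadows.

Section 2 collects background material. Section 3 defines exact rules and the defect. Section 4 constructs exact rules. Section 5 proves the obstruction, and section 6 applies it to (1). Section 7 treats other symmetric cones.

Our notation is as follows. We put $R=\operatorname{diag}(1,-1,\dots,-1)$ and $\hat x=Rx$. The dual cone of a set $C$ is $C^*=\{c\mid\langle c,x\rangle\ge0\ \forall x\in C\}$, and $T_C(x)$ is its tangent cone at $x$. The symbols int, ri, bd, cl and co denote interior, relative interior, boundary, closure and convex hull. Cones need not be convex. The transposed Jacobian of a mapping $\Phi$ is $\nabla\Phi$, and $\mathcal S^k_+$ is the cone of positive semidefinite matrices of order $k$.

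## 2. Preliminaries

### 2.1. Background in convex and semialgebraic geometry

A closed convex cone $Q$ is *nice* if $F^*=Q^*+F^\perp$ for every face $F$ of $Q$; see [16].

**Definition 2.1.** A cone $P$ has a *representation over* a closed convex cone $D$ if there are linear maps $\mathcal A,\mathcal B$ such that

$$
P=\{c\mid \mathcal Ac=\mathcal B\lambda\ \text{ for some }\lambda\in D\}. \tag{2}
$$

The representation is *semidefinite* if $D$ is a finite product of cones $\mathcal S^k_+$ and a linear space. We call $D$ *admissible* if it is semialgebraic and the dual cone of each of its faces is nice.

Semidefinite representations may contain linear and second-order cone constraints, because

$$
x=(x_1,x')\in\mathcal K^m\iff \operatorname{Arw}(x):=\begin{pmatrix}x_1&x'^T\\ x'&x_1I\end{pmatrix}\succeq0 .
$$

A closed convex cone has a semidefinite representation exactly when it is a spectrahedral shadow. The dual cone of a spectrahedral shadow is again one; see [9, 22].

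**Proposition 2.2.** *Linear spaces, the cones $\mathcal S_+^k$, duals of closed hyperbolicity cones, and finite products of these cones are admissible.*

*Proof.* Faces, duals and niceness are compatible with products, and the case of a linear space is trivial. The dual of a face of $\mathcal S^k_+$ is isomorphic to the product of some $\mathcal S^l_+$ and a linear space, so it is nice [16].

Let $D^*$ be a hyperbolicity cone. Each face of $D$ is reached by finitely many steps of the form $D'\mapsto D'\cap x^\perp$ with $x\in D'^*$. In each step, $(D'\cap x^\perp)^*=T_{D'^*}(x)$. The tangent cone of a hyperbolicity cone at a boundary point $x$ is again a hyperbolicity cone. Indeed, the lowest-order term of the polynomial at $x$ is hyperbolic [1], and its smallest eigenvalue is the directional derivative at $x$ of the original, concave, smallest eigenvalue. Finally, hyperbolicity cones are semialgebraic and amenable, and hence nice [12]. ∎

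The next lemma is Puiseux's theorem with parameters [17]. We include the short proof of the semialgebraic case.

**Lemma 2.3.** *Let $U\subset\mathbb R^k$ be open and semialgebraic. Let $\sigma$ be a polynomial such that $Z=\{w\in U\mid\sigma(w)=0\}$ is nonempty and $\nabla\sigma\neq0$ on $Z$. Let $a$ be a semialgebraic mapping on $U\cap\{\sigma>0\}$ that is bounded on bounded sets. Then there are an open set $V\subset U$ meeting $Z$, an integer $d\ge1$, and real analytic mappings $a_0,\dots,a_{d-1}$ on $V$ such that*

$$
a=\sum_{j=0}^{d-1}\sigma^{j/d}a_j\quad\text{on }V\cap\{\sigma>0\}.
$$

*Proof.* Near a point of $Z$, use $s=\sigma$ and $k-1$ of the original variables, denoted by $p$, as coordinates. A component $b$ of $a$ satisfies a nontrivial squarefree polynomial equation $\Psi(p,s,b)=0$. Write the product of the leading coefficient and the discriminant of $\Psi$, in its last variable, as $s^l\Delta(p,s)$ with $\Delta(\cdot,0)\not\equiv0$.

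The discontinuities of $b$ form a semialgebraic subset of $\{s>0\}$ of dimension less than $k$. Its closure meets $\{s=0\}$ in dimension less than $k-1$. Choose $(p_0,0)$ outside this closure with $\Delta(p_0,0)\ne0$, simultaneously for all components.

Over a small complex polydisc around $(p_0,0)$ with $\{s=0\}$ removed, the roots of $\Psi$ form a finite covering. They grow at most like a power of $1/|s|$. After a substitution $s=y^d$, they are single-valued and holomorphic, with at most a pole along $y=0$. By continuity, $b(p,y^d)$ equals one of them for real $p$ and $y>0$. Since $b$ is bounded and real, this root has no polar part and has real coefficients. Group the terms of its power series by the exponent of $y$ modulo $d$. ∎

**Proposition 2.4** (see [4]). *Let $\alpha<\beta$ and $W(t)=(1,t,\dots,t^k)^T\otimes I_m$. A symmetric $m\times m$ matrix polynomial of degree at most $2k+1$ is positive semidefinite on $[\alpha,\beta]$ if and only if it equals*

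$$
W(t)^T\big((t-\alpha)\Lambda_1+(\beta-t)\Lambda_2\big)W(t)\quad\text{for some }\Lambda_1,\Lambda_2\in\mathcal S_+^{m(k+1)}.
$$

### 2.2. Background on the second-order cone complementarity set

Let $\Omega^m=\{(x,y)\mid\mathcal K^m\ni x\perp y\in\mathcal K^m\}$. By [24, Proposition 2.2], $\Omega^m$ consists of the pairs

$$
(x,y)=\big((1-t)\zeta,\ t\hat\zeta\big),\qquad
\begin{cases}\zeta\in\mathcal K^m&\text{if }t\in\{0,1\},\\ \zeta\in\operatorname{bd}\mathcal K^m&\text{if }0<t<1.\end{cases} \tag{3}
$$

**Proposition 2.5** (see [25]). *Let $(x,y)\in\Omega^m$.*

(a) *If $x+y\in\operatorname{int}\mathcal K^m$ (strict complementarity), then $T_{\Omega^m}(x,y)$ is a subspace.*

(b) *If $x\in\operatorname{bd}\mathcal K^m\setminus\{0\}$ and $y=0$, then $T_{\Omega^m}(x,y)=\{(d,\mu\hat x)\mid(\langle\hat x,d\rangle,\mu)\in\Omega^1\}$. The case with $x$ and $y$ interchanged is symmetric.*

(c) *If $x=y=0$, then $T_{\Omega^m}(x,y)=\Omega^m$.*

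These cases are exhaustive.

## 3. B-stationary conditions and the defect

Fix a feasible point $z^*$, and let $I_g$ index the active inequalities. Put

$$
\Phi=(g_{I_g},h,G_1,H_1,\dots,G_J,H_J),\qquad
\mathcal T=\mathbb R_-^{I_g}\times\{0\}\times\prod_{i=1}^J T_{\Omega^{m_i}}(G_i(z^*),H_i(z^*)).
$$

The linearized cone is $\mathcal L=\{d\mid\nabla\Phi(z^*)^Td\in\mathcal T\}$.

**Definition 3.1.** The point $z^*$ is *B-stationary* if $\nabla f(z^*)\in\mathcal L^*$. An *exact multiplier rule over $D$* at $z^*$ is a representation of $\mathcal L^*$ over $D$. In other words, it is a system

$$
\mathcal A\nabla f(z^*)=\mathcal B\lambda,\qquad\lambda\in D, \tag{4}
$$

that, for every $f$, is solvable if and only if $z^*$ is B-stationary.

Here $\mathcal A$, $\mathcal B$ and $D$ may depend in any way on the constraints and on $z^*$, and their size is unrestricted. The K- and S-stationary conditions have the form (4), as does the branchwise condition for MPCC. Finite conjunctions of such systems again have this form. Finite disjunctions give no further exact rules, since a convex cone that is a finite union of cones is also their sum.

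Call each active inequality, and each cone that violates strict complementarity, a *kink*. Let $N$ be the number of kinks. By Proposition 2.5,

$$
\mathcal T=S+\iota(C_1\times\dots\times C_N)
$$

with a subspace $S$ and a linear map $\iota$. The factor $C_j$ is $\mathbb R_+$ for an inequality, $\Omega^1$ in case (b), and $\Omega^{m_i}$ in case (c). The subspace $S$ is a product whose factors are the tangent space in case (a), $\hat x^\perp\times\{0\}$ or its mirror image in case (b), and $\{0\}$ otherwise.

**Definition 3.2.** The *defect* at $z^*$ is $\delta=\dim(\ker\nabla\Phi(z^*)\cap S^\perp)$.

The defect is at most the number of independent linear relations among the gradients listed in SOCMPCC-LICQ [24, Definition 4.3]. The condition $\delta=0$ is nondegeneracy.

Let $\lambda^1,\dots,\lambda^\delta$ be a basis of the space in Definition 3.2, and put

$$
T=\{\xi\in C_1\times\dots\times C_N\mid\langle\lambda^l,\iota\xi\rangle=0,\ l=1,\dots,\delta\}. \tag{5}
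$$

**Proposition 3.3.** *We have $\mathcal L^*\subset\nabla\Phi(z^*)S^\perp$. If $c=\nabla\Phi(z^*)\lambda$ with $\lambda\in S^\perp$, then $c\in\mathcal L^*$ if and only if $\iota^T\lambda\in T^*$.*

*Proof.* The cone $\mathcal L$ contains the subspace $\{d\mid\nabla\Phi(z^*)^Td\in S\}$, whose orthogonal complement is $\nabla\Phi(z^*)S^\perp$. This gives the first claim.

A vector $\xi\in\prod C_j$ satisfies $\nabla\Phi(z^*)^Td\in S+\iota\xi$ for some $d$ exactly when $\xi\in T$. For such $d$ and $\xi$ we have $\langle c,d\rangle=\langle\iota^T\lambda,\xi\rangle$. ∎

For $\delta=0$ this is S-stationarity, with multiplier $-\lambda$. In general it reduces our question to the description of $T^*$.

## 4. Exact semidefinite multiplier rules

In this section $\mathcal K=\mathcal K^m$. We first express a linear section of $\mathcal K$ as a linear image of $\mathcal K$, by a formula that is polynomial in the equations.

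**Lemma 4.1.** *Let $E\in\mathbb R^{k\times m}$ have rank $k$, and put*

$$
\Gamma=-ERE^T,\qquad M=(\det\Gamma)I+RE^T(\operatorname{adj}\Gamma)E, \tag{6}
$$

*with $\det\Gamma=1$ and $M=I$ when $k=0$.*

(a) *If $\det\Gamma<0$, then $\mathcal K\cap\ker E=\{0\}$.*

(b) *If $\det\Gamma=0$, then $\mathcal K\cap\ker E=M\mathcal K$ is a ray in $\operatorname{bd}\mathcal K$.*

(c) *If $\det\Gamma>0$, then $\mathcal K\cap\ker E=M\mathcal K$, and $\ker E$ meets $\operatorname{int}\mathcal K$.*

*Proof.* Assume $k\ge1$, and write $q(\zeta)=\zeta^TR\zeta$. Since $-q$ is positive definite on a hyperplane, $\Gamma$ has at least $k-1$ positive eigenvalues. The remaining eigenvalue has the sign of $\det\Gamma$.

(a) Some $w$ satisfies $q(E^Tw)>0$. Then one of $\pm E^Tw$ lies in $\operatorname{int}\mathcal K$, and it is orthogonal to $\ker E$.

(b) Here $\operatorname{adj}\Gamma=ww^T$ with $w\neq0$ and $\Gamma w=0$. Choose the sign of $w$ so that $b=E^Tw\in\operatorname{bd}\mathcal K\setminus\{0\}$. Then $E\hat b=0$ and $\ker E\subset b^\perp$, so $\mathcal K\cap\ker E=\mathbb R_+\hat b$. Moreover $M=\hat bb^T$.

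(c) The matrix $\Pi=M/\det\Gamma$ is the $q$-orthogonal projector onto $\ker E$. The form $q$ is negative definite on $\ker\Pi$, which is the range of $RE^T$. Hence $q$ does not decrease along the segment from $\zeta$ to $\Pi\zeta$. If $\zeta\in\operatorname{int}\mathcal K$, the segment therefore stays in $\operatorname{int}\mathcal K$. By continuity $\Pi\mathcal K\subset\mathcal K$, and the claim follows. ∎

Now consider one cone with arbitrarily many equations:

$$
T=\{(x,y)\in\Omega^m\mid Ax+By=0\}. \tag{7}
$$

Let $k$ be the maximal rank of the pencil $\tilde E(t)=(1-t)A+tBR$. Let $E(t)$ consist of $k$ of its rows that are independent for some $t$. The set

$$
X=\{0,1\}\cup\{t\in[0,1]\mid\operatorname{rank}E(t)<k\}
$$

has at most $k+2$ points. Define $\Gamma(t)$ and $M(t)$ from $E(t)$ by (6). Both $\det\Gamma(t)$ and $M(t)$ have degree at most $2k$. Put

$$
Y=\begin{cases}\operatorname{cl}\{t\in[0,1]\setminus X\mid\det\Gamma(t)\ge0\}&\text{if }k\ne m-1,\\ \operatorname{cl}\{t\in[0,1]\setminus X\mid\det\Gamma(t)=0\}&\text{if }k=m-1.\end{cases}
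$$

**Theorem 4.2.** *For the cone (7) there are matrices $M_t$, $t\in X$, with the following property. A pair $(u,v)$ belongs to $T^*$ if and only if $c(t)=(1-t)u+t\hat v$ satisfies*

$$
M(t)^Tc(t)\in\mathcal K\quad(t\in Y),\qquad M_t^Tc(t)\in\mathcal K\quad(t\in X). \tag{8}
$$

*Consequently $T^*$ has a semidefinite representation with $O(k+1)$ blocks of order at most $m(k+1)$.*

*Proof.* Let $Z_t=\mathcal K\cap\ker\tilde E(t)$ for $t\in\{0,1\}$, and $Z_t=\operatorname{bd}\mathcal K\cap\ker\tilde E(t)$ for $0<t<1$. By (3), $(u,v)\in T^*$ if and only if $c(t)\in(\operatorname{co}Z_t)^*$ for all $t\in[0,1]$.

A pointed closed convex cone of dimension at least two is the convex hull of its relative boundary. Hence $\operatorname{co}Z_t=\mathcal K\cap\ker\tilde E(t)$, with one exception: if $0<t<1$ and $\ker\tilde E(t)$ is a line through $\operatorname{int}\mathcal K$, then $Z_t=\{0\}$.

By Lemma 4.1, $\operatorname{co}Z_t=M_t\mathcal K$ for some matrix $M_t$, possibly zero. For $t\notin X$ we have $\ker\tilde E(t)=\ker E(t)$. For these $t$ we may take $M_t=M(t)$ if $t\in Y$, and $M_t=0$ otherwise. Self-duality of $\mathcal K$ and continuity of $M(t)^Tc(t)$ now give (8).

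The set $Y$ is a union of at most $2k+1$ points and closed intervals. The matrix polynomial $\operatorname{Arw}(M(t)^Tc(t))$ has degree at most $2k+1$, and its coefficients are linear in $(u,v)$. Apply Proposition 2.4 on each interval and compare coefficients. ∎

For a single equation, $E(t)=a(t)^T$, the first condition in (8) is cubic in $t$:

$$
\langle\hat a(t),c(t)\rangle\,a(t)-\langle\hat a(t),a(t)\rangle\,c(t)\in\mathcal K\qquad(t\in Y).
$$

We turn to arbitrarily many cones with one equation. A factor $\Omega^m$ has two *sides*, its components $x$ and $y$. A factor $\mathbb R_+=\mathcal K^1$ has one side. For a side $s$, let $\mathcal K_s$ be its cone and $u_s$ the corresponding component of a vector $u$.

**Proposition 4.3.** *Let $T=\{\xi\in C_1\times\dots\times C_N\mid\langle e,\xi\rangle=0\}$. Then $u\in T^*$ if and only if*

(a) *$u_j\in(C_j\cap e_j^\perp)^*$ for each factor $j$, and*

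(b) *$(u_s,u_{s'})\in\big((\mathcal K_s\times\mathcal K_{s'})\cap(e_s,e_{s'})^\perp\big)^*$ for any two sides $s,s'$ of different factors.*

*Proof.* The sets being dualized are subsets of $T$ after padding with zeros, so the conditions are necessary.

Conversely, let $\xi\in T$. Multiplying each side $\xi_s$ by a weight $\theta_s\ge0$ preserves membership in $\prod C_j$. The weights that also preserve the equation form the cone $\{\theta\ge0\mid\sum_s\theta_s\langle e_s,\xi_s\rangle=0\}$. It contains $(1,\dots,1)$, and its extreme rays have at most two nonzero entries. Thus $\xi$ is a sum of elements of $T$ with at most two nonzero sides. By (a) or (b), $u$ is nonnegative on each of them. ∎

Let $\kappa$ be the sum of $\max\{m_i-2,0\}$ over all $i$ with $G_i(z^*)=H_i(z^*)=0$.

**Theorem 4.4.** *An exact semidefinite multiplier rule exists at a feasible point $z^*$ of SOCMPCC in each of the following cases:*

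$$
\text{(i) }\ \delta\le1;\qquad\text{(ii) }\ N\le1;\qquad\text{(iii) }\ \kappa\le1 .
$$

*In cases (i) and (ii), its size is polynomial in the dimensions of the problem.*

*Proof.* By Proposition 3.3, it suffices to represent the dual of the cone (5).

(i) Use Proposition 4.3, with $e=0$ if $\delta=0$. Condition (a) is linear when $C_j=\mathbb R_+$. Otherwise it is covered by Theorem 4.2 with $k\le1$.

There are $O(N^2)$ conditions (b). If $(e_s,e_{s'})^\perp$ meets the interior of $\mathcal K_s\times\mathcal K_{s'}$, the dual cone in (b) is $\mathcal K_s\times\mathcal K_{s'}+\mathbb R(e_s,e_{s'})$. If it does not, the section is a product of two faces. The dual of each face is a second-order cone, a half-space or the whole space.

(ii) If $N=0$ or $C_1=\mathbb R_+$, then $T$ is polyhedral. Otherwise apply Theorem 4.2.

(iii) All factors $C_j$ are finite unions of pointed polyhedral cones, except possibly for one factor

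$$
\Omega^3=(\mathcal K^3\times\{0\})\cup(\{0\}\times\mathcal K^3)\cup\bigcup_{\|\omega\|=1}\mathbb R_+(1,\omega)\times\mathbb R_+(1,-\omega).
$$

So $T$ is a finite union of spectrahedral cones and of semialgebraic families of pointed polyhedral cones indexed by a circle. The unit generators of the extreme rays in such a family form a semialgebraic set of dimension at most one. By Scheiderer's theorem [21], the closed convex hull of any such set is a spectrahedral shadow. Hence $T^*$ is a finite intersection of duals of spectrahedral shadows. ∎

## 5. An obstruction to conic representations

The following theorem concerns curves that touch a region from outside at a parameter $r$ and enter it at a nearby parameter $r'$.

**Theorem 5.1.** *Let $T$ be a closed cone, and let $e$ be a linear form that is positive on $T\setminus\{0\}$. Let $U$, $\sigma$ and $Z$ be as in Lemma 2.3. Let $\phi$ be a polynomial mapping with $\phi(w)\in T$ whenever $w\in U$ and $\sigma(w)\ge0$.*

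*Suppose that for every open set $V\subset U$ meeting $Z$ there are an open interval $I$, points $r<r'$ in $I$, a real analytic curve $\gamma:I\to V$, and linear forms $c_0,c_1$ such that*

(H1) *$\sigma(\gamma(t))=(t-r)^2(t-r')\,\omega(t)$, where $\omega$ is analytic and positive on $I$;*

(H2) *$c_0\in T^*$, and $\langle c_0,\phi(\gamma(t))\rangle=0$ on $I$;*

(H3) *$c_1\in(T\cap c_0^\perp)^*$, and $\langle c_1,\phi(\gamma(t))\rangle=t-r$ on $I$.*

*Then $T^*$ has no representation over an admissible cone.*

*Proof.* Suppose that $P=T^*$ satisfies (2) with $D$ admissible.

*Step 1: a bounded semialgebraic factorization.* Call $(c,\lambda)$ feasible if $\lambda\in D$ and $\mathcal Ac=\mathcal B\lambda$. Let $D_0$ be the smallest face of $D$ containing all $\lambda$ that occur in feasible pairs. These $\lambda$ form a convex cone, so some feasible pair $(\bar c,\bar\lambda)$ has $\bar\lambda\in\operatorname{ri}D_0$.

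Let $x\in T$. The form $(c,\lambda)\mapsto\langle c,x\rangle$ is nonnegative on the intersection of the subspace $\{\mathcal Ac=\mathcal B\lambda\}$ with the cone $\{\lambda\in D_0\}$. Their relative interiors meet. By [18, Corollary 16.4.2], there are $y$ and $a\in D_0^*$ with

$$
(x,0)=(\mathcal A^Ty,-\mathcal B^Ty)+(0,a).
$$

Consequently, for each $w\in U$ with $\sigma(w)>0$, some $a(w)\in D_0^*$ satisfies

$$
\langle c,\phi(w)\rangle=\langle\lambda,a(w)\rangle\quad\text{for all feasible }(c,\lambda). \tag{9}
$$

Choose $a(w)$ of least norm. Then $a(w)\in\operatorname{span}D_0$, and $a$ is semialgebraic by the Tarski–Seidenberg theorem. Since $\bar\lambda\in\operatorname{ri}D_0$, there is $\varepsilon>0$ with

$$
\varepsilon\|a(w)\|\le\langle\bar\lambda,a(w)\rangle=\langle\bar c,\phi(w)\rangle .
$$

So $a$ is bounded on bounded sets. Take $V$, $d$ and $a_0,\dots,a_{d-1}$ from Lemma 2.3. For this $V$, take $\gamma$, $c_0$ and $c_1$ from the hypothesis. Put $I_+=I\cap(r',\infty)$. On $I_+$ we have $\sigma\circ\gamma>0$.

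*Step 2: a limiting multiplier.* For each positive integer $\nu$, the form $c_1+e/\nu$ is positive on $(T\cap c_0^\perp)\setminus\{0\}$. The unit vectors of $T$ form a compact set, so there is $\mu_\nu>0$ with

$$
c_1+e/\nu+\mu_\nu c_0\in T^*.
$$

Let $\lambda_\nu\in D_0$ be a multiplier for this form. By (9), (H2) and (H3),

$$
\langle\lambda_\nu,a(\gamma(t))\rangle=t-r+\tfrac1\nu\langle e,\phi(\gamma(t))\rangle\longrightarrow t-r\qquad(t\in I_+). \tag{10}
$$

Let $F$ be the smallest face of $D_0^*$ containing $a(\gamma(I_+))$. Some finite nonnegative combination $\bar a$ of these vectors lies in $\operatorname{ri}F$. By (10), the numbers $\langle\lambda_\nu,\bar a\rangle$ are bounded. The orthogonal projections of the $\lambda_\nu$ onto $\operatorname{span}F$ belong to $F^*$, so they are bounded as well.

Any cluster point of these projections lies in $F^*$. Since $D_0^*$ is nice, $F^*=D_0+F^\perp$. We obtain $\lambda\in D_0$ such that

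$$
\langle\lambda,a(\gamma(t))\rangle=t-r\qquad(t\in I_+). \tag{11}
$$

*Step 3: analytic continuation.* The functions $\theta_j=\langle\lambda,a_j\rangle$ are analytic on $V$. On $V\cap\{\sigma>0\}$ we have

$$
\sum_{j=0}^{d-1}\sigma^{j/d}\theta_j=\langle\lambda,a\rangle\ge0 .
$$

Letting $\sigma$ decrease to zero gives

$$
\theta_0\ge0\quad\text{on }V\cap Z. \tag{12}
$$

By (H1), $\sigma\circ\gamma$ has a simple zero at $r'$. For $t$ slightly larger than $r'$, the $j$th term of

$$
\sum_{j=0}^{d-1}\sigma(\gamma(t))^{j/d}\,\theta_j(\gamma(t))
$$

is therefore $(t-r')^{j/d}$ times a convergent power series in $t-r'$. By (11), the sum equals $t-r$. Only the term $j=0$ contains integer powers of $t-r'$. Hence $\theta_0(\gamma(t))=t-r$ near $r'$. Both sides are analytic on the interval $I$, so

$$
\theta_0(\gamma(t))=t-r\qquad\text{for all }t\in I. \tag{13}
$$

The point $w_0=\gamma(r)$ lies in $V\cap Z$. By (12) and (13), it minimizes $\theta_0$ on this smooth hypersurface. Thus $\nabla\theta_0(w_0)$ is a multiple of $\nabla\sigma(w_0)$. By (H1), $(\sigma\circ\gamma)'(r)=0$, and so $(\theta_0\circ\gamma)'(r)=0$. This contradicts (13). ∎

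## 6. Failure of exact multiplier rules at defect two

Consider an SOCMPCC in the variable $z=(x,y)\in\mathbb R^{10}$ with the constraints (1). Its feasible set $T$ is a closed cone, and $\mathcal L=T$ at the origin. For a linear objective, B-stationarity of the origin is equivalent to its optimality.

**Theorem 6.1.** *At the origin, the system (1) has $\delta=2$, $N=2$ and $\kappa=3$. It satisfies the no nonzero abnormal multiplier constraint qualification of [24, Definition 5.6]. Nevertheless, it has no exact multiplier rule over any admissible cone. In particular, it has no exact semidefinite rule, and the bounds in Theorem 4.4(i) and (ii) cannot be raised.*

*Proof.* Here $S=\{0\}$, and $\Phi:\mathbb R^{10}\to\mathbb R^{12}$ is linear and injective. Hence $\delta=2$. The values of $N$ and $\kappa$ are immediate.

Suppose that an abnormal multiplier has the component $-a$ for the equation $x_3-y_1-y_2-y_3=0$ and the component $b$ for the inequality. Its cone components are then

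$$
u=(-b,\,b,\,a,\,0,\,0),\qquad v=(-a,\,-a-2b,\,-a,\,0,\,0).
$$

Thus $\langle u,v\rangle=-a^2-2b^2$. Every limiting normal $(u,v)$ to $\Omega^5$ satisfies $\langle u,v\rangle\ge0$ [24, proof of Theorem 7.5]. So $a=b=0$, and the constraint qualification holds.

It remains to verify the hypotheses of Theorem 5.1, with $e=x_1+y_1$.

*The region.* Put $\zeta=x+\hat y$ and $\eta=\hat y$. Write $\zeta_\pm=\zeta_1\pm\zeta_2$, and define $\eta_\pm$ in the same way. By (3), the complementarity constraint says that $\eta=t\zeta$ for some $t\in[0,1]$ and

$$
\zeta_\pm\ge0,\qquad\zeta_-\zeta_+\ge\zeta_3^2+\zeta_4^2+\zeta_5^2,
$$

with equality in the last relation if $0<t<1$. The two linear constraints become

$$
\zeta_3=\eta_-,\qquad\eta_+\ge\zeta_- .
$$

For $(t,\xi)\in\mathbb R\times\mathbb R^2$, let $\phi(t,\xi)$ be the point with

$$
\zeta_-=1,\qquad(\zeta_3,\zeta_4,\zeta_5)=(t,\xi),\qquad\zeta_+=t^2+\|\xi\|^2,\qquad\eta=t\zeta .
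$$

Let $U=(0,\tfrac12)\times\mathbb R^2$ and

$$
\sigma(t,\xi)=t\,(t^2+\|\xi\|^2)-1 .
$$

Then $\phi$ maps $U\cap\{\sigma\ge0\}$ into $T$. The set $Z$ is nonempty, and $\partial\sigma/\partial t>0$ on $U$.

*The curves.* Let $V\subset U$ be open, and let $(r,\xi^0)\in V\cap Z$. For $r'\ge r$ define

$$
p(t)=\frac1t\left(1+\frac{(t-r)^2(t-r')}{r^2r'}\right)-t^2 .
$$

The bracket vanishes at $t=0$, so $p$ is a polynomial of degree at most two. Moreover $p(r)=1/r-r^2=\|\xi^0\|^2$. For $r'=r$,

$$
r^3p(t)=(1-r^3)t^2-3rt+3r^2,
$$

and this quadratic has discriminant $-3r^2(1-4r^3)<0$. Hence, for $r'$ close to $r$, the polynomial $p$ has a nonreal root $\tau$ that depends continuously on $r'$.

Identify $\mathbb R^2$ with $\mathbb C$, and put

$$
\xi(t)=\xi^0\,\frac{t-\tau}{r-\tau}=:b_0+tb_1,\qquad\gamma(t)=(t,\xi(t)).
$$

Then $\|\xi(t)\|^2=p(t)$, and therefore

$$
\sigma(\gamma(t))=\frac{(t-r)^2(t-r')}{r^2r'}\qquad(t\in\mathbb R). \tag{14}
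$$

The slope $b_1$ stays bounded as $r'\downarrow r$. So for $r'>r$ close enough to $r$, the line $\gamma$ maps $I=(2r-r',\,2r'-r)$ into $V$. This proves (H1).

*The forms.* Define linear forms in $(\zeta,\eta)$ by

$$
\begin{aligned}
c_0={}&\zeta_+-\eta_3-2\langle b_0,(\zeta_4,\zeta_5)\rangle-2\langle b_1,(\eta_4,\eta_5)\rangle\\
&+\|b_0\|^2\zeta_-+2\langle b_0,b_1\rangle\zeta_3+\|b_1\|^2\eta_3,\\
c_1={}&\zeta_3-r\zeta_- .
\end{aligned}
$$

At $\phi(t,\xi)$ their values are $\|\xi-\xi(t)\|^2$ and $t-r$. This gives the identities in (H2) and (H3).

Now take a nonzero point of $T$. If $\zeta_-=0$, then $\zeta_3=\zeta_4=\zeta_5=0$, and $c_0=\zeta_+>0$. Otherwise scale the point so that $\zeta_-=1$. Then $\zeta_3=t$ and $\eta_3=t^2$. With $\xi=(\zeta_4,\zeta_5)$ we get

$$
c_0=\big(\zeta_+-t^2-\|\xi\|^2\big)+\|\xi-\xi(t)\|^2\ge0 .
$$

Hence $c_0\in T^*$. If $c_0$ vanishes at the point, then the point equals $\phi(\gamma(t))$, and the inequality constraint gives $\sigma(\gamma(t))\ge0$. By (14), either $t=r$ or $t\ge r'$. In both cases $c_1=t-r\ge0$. Thus (H2) and (H3) hold, and Theorem 5.1 applies. ∎

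In particular, the convex hull of $\{(x,y)\in T\mid x_1+y_1=1\}$ is a compact convex semialgebraic set of dimension at most eight that is not a spectrahedral shadow.

The failure is not caused by computational hardness, as the following consequence of [11] shows.

**Proposition 6.2.** *Fix $\delta_0$. At feasible points with $\delta\le\delta_0$, B-stationarity can be decided in polynomial time from the values and first derivatives of the data, provided that these are rational.*

*Proof.* By Proposition 3.3 and rational linear algebra, it suffices to decide whether $\langle u,\xi\rangle=-1$ for some $\xi$ in the cone (5), where $u$ is given. This involves $\delta+1$ linear equations. The factors $C_j$ are cones, so by Carathéodory's theorem we may assume that at most $\delta+1$ components $\xi_j$ are nonzero.

There are $O(N^{\delta_0+1})$ choices of these components. Each gives $O(\delta_0+1)$ equations and inequalities of degree at most two. Squared slack variables turn the inequalities into equations. Real solvability of a fixed number of rational quadratic equations is decidable in polynomial time [11]. ∎

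## 7. Connections with other symmetric cones

We begin with semidefinite complementarity constraints, whose stationary conditions were developed in [5].

**Proposition 7.1.** *The dual of the cone*

$$
T=\{(X,Y)\mid\mathcal S^3_+\ni X\perp Y\in\mathcal S^3_+,\ \ X_{11}=Y_{33},\ \ X_{12}\ge Y_{22}\}
$$

*has no representation over an admissible cone.*

*Proof.* We apply Theorem 5.1 with $e=\operatorname{tr}X+\operatorname{tr}Y$, $U=\{w\in\mathbb R^3\mid w_2>0\}$, $\sigma(w)=w_1-w_2^2$, and

$$
\phi(w)=(aa^T,bb^T),\qquad a=(1,w_1,w_3),\quad b=(-w_1w_2-w_3,\,w_2,\,1).
$$

Fix $(r^2,r,w_3^0)\in Z$ and $r'>r$. Put

$$
\alpha=r^2+2rr',\qquad\beta=2r+r',\qquad k_1=w_3^0+\beta r^2,\qquad k_2=-r^2r'-k_1 .
$$

For $a=(1,w_1,k_1-\beta w_1)$ and $b=(\alpha t+k_2,t,1)$, expansion gives

$$
\langle a,b\rangle=(t-r)^2(t-r')-(\beta-t)(w_1-t^2). \tag{15}
$$

Define

$$
w_1(t)=t^2+\frac{(t-r)^2(t-r')}{\beta-t},\qquad\gamma(t)=\big(w_1(t),\,t,\,k_1-\beta w_1(t)\big)
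$$

on $I=(2r-r',\,2r'-r)$. As $r'\downarrow r$, we have $\beta\to3r$, and $\gamma(I)$ shrinks to the chosen point. So (H1) holds for $r'$ close to $r$. By (15), the vectors $a$ and $b$ in $\phi(\gamma(t))$ have the form used there.

Let $n_1=(-k_1,\beta,1)$ and $n_2=(1,-\alpha,-k_2)$, and put

$$
c_0=n_1^TXn_1+n_2^TYn_2,\qquad c_1=Y_{23}-rY_{33}.
$$

Then (H2) holds, and so does the identity in (H3).

Let $(X,Y)\in T\cap c_0^\perp$. If $Y_{33}=0$, then $c_1=0$. Otherwise normalize so that $X_{11}=Y_{33}=1$. The first column of $X$ is orthogonal to $n_1$, and the third column of $Y$ is orthogonal to $n_2$. These two columns therefore have the form used in (15), with $w_1=X_{12}$ and $t=Y_{23}$. They are orthogonal to each other because $XY=0$.

We also have $w_1\ge Y_{22}\ge t^2$. If $t<r$, the right-hand side of (15) would be negative. Hence $c_1=t-r\ge0$, which proves (H3). ∎

For a symmetric cone $K$, put $\kappa(K)=\dim K-\operatorname{rank}K$. This number is additive over products. We have $\kappa(\mathcal K^m)=\max\{m-2,0\}$, in agreement with section 4, and $\kappa(\mathcal S^3_+)=3$.

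**Theorem 7.2.** *Let $K$ be a symmetric cone. For a polyhedral convex cone $P$, let*

$$
T_P=\{(x,y)\in P\mid K\ni x\perp y\in K\}.
$$

(a) *If $\kappa(K)\le1$, then $T_P^*$ has a semidefinite representation for every $P$.*

(b) *If $\kappa(K)\ge3$, then there is a $P$ for which $T_P^*$ has no representation over any admissible cone.*

*Proof.* We use the classification of symmetric cones [6]. Irreducible factors of rank at most two are second-order cones. An irreducible factor of rank at least three is a cone of Hermitian matrices, and it has $\mathcal S^3_+$ as a linear section.

(a) Here $K$ is a product of half-lines and at most one copy of $\mathcal K^3$. Apply Theorem 4.4(iii) at the origin.

(b) If $\pi$ is linear, then $(\pi T_P)^*=\{c\mid\pi^Tc\in T_P^*\}$. It therefore suffices to obtain one of our two counterexamples as a linear image of some $T_P$. If $K$ has a factor of rank at least three, Proposition 7.1 does this.

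Otherwise, by setting coordinates equal to zero, we may assume that $K=\prod_i\mathcal K^{m_i}$ with all $m_i\ge3$ and $\sum_i(m_i-2)=3$. In each factor use the coordinates $\zeta^i$ and $\eta^i=t_i\zeta^i$ of section 6. Impose the linear equations that all $\zeta^i_-$ have a common value $\zeta_-$ and that all $\eta^i_-$ have a common value $\eta_-$. Put $\zeta_+=\sum_i\zeta_+^i$, and let $(\zeta_3,\zeta_4,\zeta_5)$ be the concatenation of the vectors $(\zeta^i_3,\dots,\zeta^i_{m_i})$. Define $\eta$ in the same way.

We claim that the image of this linear map is $\Omega^5$. If $\zeta_->0$, all $t_i$ have a common value $t$. Then $\eta=t\zeta$ and $\langle\hat\zeta,\zeta\rangle=\sum_i\langle\hat\zeta^i,\zeta^i\rangle$, so (3) holds. If $\zeta_-=0$, only $\zeta_+$ and $\eta_+$ can be nonzero, and $0\le\eta_+\le\zeta_+$. Again (3) holds.

Conversely, take a point of $\Omega^5$. Use its parameter $t$ in every factor. For $i>1$, choose the smallest $\zeta^i_+$ for which $\zeta^i\in\mathcal K^{m_i}$, and assign the rest of $\zeta_+$ to the first factor. This gives a preimage and proves the claim.

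Now add the two linear constraints of (1) and apply Theorem 6.1. ∎

Up to half-line factors, the only symmetric cones not covered by Theorem 7.2 are $\mathcal K^4$ and $\mathcal K^3\times\mathcal K^3$. We have not settled these two cases. We also do not know whether Theorem 4.4(i) extends to semidefinite complementarity constraints.
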